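\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\sgn{{\rm sgn}}
\def\dd{{\rm d}}
\def\RE{{\rm Re}}
\def\1{\mbox{1\hspace{-.25em}I}}
\def\qed{\hfill$\square$\medskip}

\begin{document}

\title{On the Breakdown of Parameter Free Tests for Ergodic Diffusion
Processes with Non-Smooth Trend}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two Cram\'er-von Mises type tests for a stationary diffusion whose
trend is known up to a shift, estimated by maximum likelihood. The trend is
$-\sgn(x)|x|^\gamma$ plus a known perturbation, which is supported in $[0,1]$
and has an integrable Fourier transform of norm at most one. We prove that the
tests can be given the correct limit size for all such perturbations if and
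only if $\gamma=0$, and for all H\"older ones if and only if $\gamma<1/2$. For
$\gamma>1/2$, every modulus of continuity weaker than Lipschitz admits a
perturbation for which the size tends to one along a sequence of observation
times. The reason is that roughness of the trend can slow down the estimator of
the shift. We find its worst-case rates. For $\gamma>1/2$ they are
$\sqrt{\ln T/T}$ over H\"older perturbations and $T^{-1/4}$ over all of them.
\end{abstract}

\section{Introduction}

Suppose that under the basic hypothesis ${\cal H}_0$ the observed process is
the stationary solution of
\begin{equation}
\label{model}
\dd X_t=S(X_t-\alpha)\,\dd t+\dd W_t,\qquad 0\leq t\leq T,
\end{equation}
where the function $S$ is known and the shift $\alpha$ is an unknown point of a
bounded interval $\Theta=(a_1,a_2)$. Write $f(x-\alpha)$ and $F(x-\alpha)$ for
the invariant density and distribution function. Let $\hat f_T$ be the local
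time estimator of the density, $\hat F_T$ the empirical distribution function
and $\hat\alpha_T$ the maximum likelihood estimator (MLE). We are interested in
the tests $\hat\psi_T=\1_{\{\Delta_T>c_\varepsilon\}}$ and
$\tilde\psi_T=\1_{\{\delta_T>c_\varepsilon\}}$, where
\begin{align*}
\Delta_T&=T\int\big[\hat F_T(x)-F(x-\hat\alpha_T)\big]^2\,\dd F(x-\hat\alpha_T),\\
\delta_T&=T\int\big[\hat f_T(x)-f(x-\hat\alpha_T)\big]^2\,\dd F(x-\hat\alpha_T).
\end{align*}
Fix $\varepsilon\in(0,1)$. A test $\psi_T$ is in the class
${\cal K}_\varepsilon$ if $\Ex_\alpha\psi_T\to\varepsilon$ for every
$\alpha\in\Theta$. We call one of the tests above {\it valid} if some constant
$c_\varepsilon$ puts it in ${\cal K}_\varepsilon$.

Kutoyants \cite{Kut14} studied these tests, with an unknown factor in front of
the trend as a second parameter, for
$$
S_\gamma(x)=-\sgn(x)|x|^\gamma,\qquad \gamma\geq0 .
$$
He showed that they are asymptotically parameter free in two cases. If
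$\gamma\geq1$, then $\sqrt T(\hat\alpha_T-\alpha)$ is asymptotically normal. If
$\gamma<1/2$, the singularity makes it tend to zero, and the estimation of the
shift has no effect on the limit. He indicated that $\gamma\in(1/2,1)$ belongs
to the first case and expected $\gamma=1/2$ to belong to the second. A rougher
trend carries more information about its shift, so one may hope that smoothness
is not needed at all.

We show that this hope is false, and we find the exponents $\gamma$ for which
the tests survive a perturbation of the trend. Let
$$
S=S_\gamma+g,\qquad g\in{\cal G}.
$$
Here ${\cal G}$ is the set of real functions
$g(x)=\int e^{i\lambda x}\tilde g(\lambda)\,\dd\lambda$ that vanish outside
$[0,1]$ and satisfy $\|g\|_*=\int|\tilde g(\lambda)|\,\dd\lambda\leq1$. This
condition makes the likelihood continuous in $\alpha$, so the MLE exists. For
$0<s\leq1$ let ${\cal G}_s$ consist of those $g\in{\cal G}$ that are H\"older
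of order $s$, and put $H=\min(\gamma+\frac12,1)$. We bound
$|\hat\alpha_T-\alpha|$ in probability by the following quantities.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|ccc}
 & ${\cal G}_s,\ s\geq H$ & ${\cal G}_s,\ s<H$ & ${\cal G}$\\ \hline
$\gamma>\frac12$ & $T^{-1/2}$ & $(\ln T/T)^{1/2}$ & $T^{-1/4}$\\
$\gamma=\frac12$ & $(T\ln T)^{-1/2}$ & $T^{-1/2}$ & $T^{-1/4}(\ln T)^{-1/2}$\\
$\gamma<\frac12$ & $T^{-\frac1{2\gamma+1}}$ & $(\ln T/T)^{\frac1{2\gamma+1}}$ &
$T^{-\frac1{4\gamma+2}}$
\end{tabular}
\end{center}
Our main result (Theorem \ref{Tlow}) is that no entry of the last two columns
can be replaced by a function of smaller order. For the tests this has three
consequences (Theorems \ref{T3}--\ref{T5}).
\begin{enumerate}
\item They are valid for all $g\in{\cal G}$ if and only if $\gamma=0$.
\item They are valid for all H\"older $g\in{\cal G}$ if and only if
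$\gamma<1/2$.
\item If $\gamma>1/2$, both statistics are bounded in probability for Lipschitz
$g$, and no weaker modulus of continuity guarantees this. In particular, an
almost Lipschitz perturbation of the Ornstein-Uhlenbeck trend makes both tests
reject the true hypothesis with probability tending to one along a sequence
$T_k\to\infty$, whatever the threshold.
\end{enumerate}
Each counterexample is a single function $g$, which does not depend on $T$. It
is {\it flat}, by which we mean that it is infinitely differentiable outside
the origin and $|g(x)|\leq e^{-1/|x|}$. So the trend has only one singular
point, where it agrees with $S_\gamma$ to all orders. The lower bounds hold
along sequences of observation times, and we prove that for H\"older $g$ this
restriction is necessary.

Let us recall the related work. For independent observations, Darling
\cite{Dar} noticed that an estimator with error $o_P(n^{-1/2})$ does not change
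the limit of the Cram\'er-von Mises statistic. Negri and Zhou \cite{NZ} proved
that tests of this type are parameter free in the model \eqref{model} when $S$
is continuously differentiable and satisfies some regularity conditions.
Kleptsyna and Kutoyants \cite{KK} constructed distribution free tests for
smooth parametric families. The MLE of a cusp or a jump location is studied in
\cite{DK03}, \cite{Kut04}; see also \cite{IH81} and the survey \cite{DKKN}. In
these models a singularity always makes the MLE faster. It is well known that
maximum likelihood can fail in other settings \cite{LC}, and Birg\'e and
Massart \cite{BM} showed that it can have a suboptimal rate over large
nonparametric classes. For location families, Gupta et al.\ \cite{GLPV} smooth
the density to obtain finite sample bounds for the MLE. We do not know of an
earlier example of a fixed one-dimensional shift family with continuous
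likelihood in which the MLE is consistent but not $\sqrt T$-consistent.

Our upper bounds use the standard chaining and peeling method \cite{BM},
\cite{VW}. The lower bounds combine two classical ideas. The phases of a
lacunary series can be prescribed almost independently \cite{Zyg}, so a single
real parameter can imitate many nuisance parameters. Maximization over many
nuisance parameters can bias the MLE, as Neyman and Scott \cite{NS} discovered.
The bias that we need comes from a signal with three harmonics, for which the
profile likelihood prefers a wrong relative phase to the true one.

\section{Preliminaries}

The MLE is any measurable point of maximum over $a\in[a_1,a_2]$ of
$$
\int_0^TS(X_t-a)\,\dd X_t-\frac12\int_0^TS(X_t-a)^2\,\dd t .
$$
In all proofs we translate $X$ and $\Theta$ so that the true value is
$\alpha=0$, and we take $T\geq2$. Put $\ell=\max(1,a_2-a_1)$ and
$I=[-\ell-1,\ell+1]$. Unless we say otherwise, the positive constants $c,C$
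depend on $\gamma$ and $\ell$ only. In particular, they do not depend on $g$.

The density $f$ is proportional to $\exp\{2\int_0^xS\}$. Since $|g|\leq1$, it
is within a factor $e^4$ of the density proportional to
$\exp\{-2|x|^{\gamma+1}/(\gamma+1)\}$. Hence $\min(F,1-F)\leq Cf$, the
functions $f$ and $f'=2Sf$ are bounded by $C$, and so are the kernels
$$
\Gamma^F_x(y)=2\,\frac{F(x\wedge y)-F(x)F(y)}{f(y)},\qquad
\Gamma^f_x(y)=2f(x)\,\frac{\1_{\{y>x\}}-F(y)}{f(y)} .
$$
The It\^o-Tanaka formula gives (see \cite{Kut04}, Chapter 4)
\begin{equation}
\label{rep}
T\big(\hat f_T(x)-f(x)\big)=\int_{X_0}^{X_T}\Gamma^f_x(y)\,\dd y-
\int_0^T\Gamma^f_x(X_t)\,\dd W_t,
\end{equation}
and the same equality for $\hat F_T-F$ with the kernel $\Gamma^F$. Therefore
$\Ex\hat f_T=f$ and, for all $x$,
\begin{equation}
\label{var}
\Ex\big(\hat F_T(x)-F(x)\big)^2+\Ex\big(\hat f_T(x)-f(x)\big)^2\leq C/T .
\end{equation}

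The first lemma reduces the study of the tests to that of the estimator.

\begin{lemma}
\label{Lstat}
There are random variables $\eta_T\geq0$ with $\Ex\eta_T^2\leq C$ such that
$$
c\sqrt T|\hat\alpha_T-\alpha|-\eta_T\leq\sqrt{\Delta_T}\leq
C\sqrt T|\hat\alpha_T-\alpha|+\eta_T,
$$
and the same holds for $\delta_T$. If $\sqrt T(\hat\alpha_T-\alpha)\to0$ in
probability for all $\alpha\in\Theta$, then the statistics have the same limits
as for known $\alpha$, and both tests are valid.
\end{lemma}
{\bf Proof.} For $|u|\leq\ell$ both integrals
$$
\int[F(x+u)-F(x)]^2f(x)\,\dd x,\qquad \int[f(x+u)-f(x)]^2f(x)\,\dd x
$$
lie between $cu^2$ and $Cu^2$. Indeed, $f$ and $f'$ are bounded, and both
exceed $c$ on $[-2\ell-2,-1]$. Let
$\bar f(x)=\sup_{|u|\leq\ell}(f+|f'|)(x-u)$, so that $\int\bar f\leq C$. The
inequalities follow from the triangle inequality and \eqref{var}, with
$$
\eta_T^2=T\int\big[(\hat F_T-F)^2+(\hat f_T-f)^2\big]\bar f\,\dd x .
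$$

Let $\sqrt T\hat\alpha_T\to0$. The triangle inequality and the bound
$|f(x-u)-f(x)|\leq|u|\bar f(x)$ give
$\Delta_T=T\int(\hat F_T-F)^2\dd F+o_P(1)$. The random elements
$x\mapsto T^{-1/2}\int_0^T\Gamma^F_x(X_t)\,\dd W_t$ of $L_2(\dd F)$ have one
and the same trace class covariance operator, so they are tight. Their linear
functionals are asymptotically normal. Hence $\Delta_T$ converges in law to the
squared norm of a nonzero Gaussian element. This law is continuous and does not
depend on $\alpha$, so its $(1-\varepsilon)$-quantile is a suitable threshold.
The proof for $\delta_T$ is the same. \qed

We also need a uniform bound on $\hat f_T$. For $x<x'$ in $I$ we have
$|\Gamma^f_x(y)-\Gamma^f_{x'}(y)|\leq C(x'-x)+C\1_{\{x<y\leq x'\}}$. By the
Burkholder inequality and \eqref{var},
\begin{align*}
\Ex\Big(\frac1{\sqrt T}\int_0^T(\Gamma^f_x-\Gamma^f_{x'})(X_t)\,\dd W_t\Big)^4
&\leq C(x'-x)^4+C\,\Ex\Big(\int_x^{x'}\hat f_T\Big)^2\\
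&\leq C(x'-x)^2 .
\end{align*}
The Kolmogorov criterion and \eqref{rep} give
$\Ex\sup_I|\hat f_T-f|\leq C/\sqrt T$. Moreover, at every point of the line
$\Ex|\hat f_T-f|\leq\min(C/\sqrt T,2f)\leq CT^{-1/4}\sqrt f$. So for suitable
$c,C$ the event
$$
\mathbb A_T=\Big\{c\leq\hat f_T\leq C\ \mbox{ on }I,\quad
\int|x|^{2\gamma}\hat f_T(x)\,\dd x\leq C\Big\}
$$
has probability tending to one, uniformly in $g\in{\cal G}$.

We turn to the likelihood. Put $\|h\|_T^2=\int_0^Th(X_t)^2\dd t=T\int h^2\hat
f_T$ and $D_u(x)=S(x-u)-S(x)$. The MLE maximizes
$$
L_T(u)=M_T(u)-\frac12\|D_u\|_T^2,\qquad M_T(u)=\int_0^TD_u(X_t)\,\dd W_t .
$$
Let $D^\gamma_u$ and $M^\gamma_T(u)$ be defined in the same way from $S_\gamma$
in place of $S$, along the same process $X$. Introduce the function
$$
\kappa(u)=\left\{\begin{array}{ll}
u^2,&\gamma>1/2,\\
u^2\ln(e+1/|u|),&\gamma=1/2,\\
|u|^{2\gamma+1},&\gamma<1/2,
\end{array}\right.
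$$
with $\kappa(0)=0$. It satisfies
\begin{equation}
\label{kap}
t^2\kappa(u)\leq\kappa(tu)\leq t\,\kappa(u),\qquad 0\leq t\leq1 .
\end{equation}
Thus $\sqrt\kappa$ is subadditive, and the formula
$$
\rho(u)^2=\kappa(u)+\int[g(x-u)-g(x)]^2\,\dd x
$$
defines a metric $\rho(u-v)$ on the line. Let $V(R)$ be the Lebesgue measure of
$\{u:\rho(u)\leq R\}$, and let
$$
J(R)=\int_0^1\Big(1+\ln\frac{V(2R)}{V(tR/2)}\Big)^{1/2}\dd t .
$$

\begin{lemma}
\label{Llik}
The process $L_T$ has a continuous modification. On $\mathbb A_T$, for
$|u|\leq\ell$,
\begin{equation}
\label{br}
\|D_u\|_T^2\geq cT\rho(u)^2,\qquad \|D^\gamma_u\|_T^2\leq CT\kappa(u).
\end{equation}
For $R>0$ and $0<y\leq\ell$,
\begin{align}
\label{max}
\Ex\,\1_{\mathbb A_T}\sup_{|u|\leq\ell,\ \rho(u)\leq R}|M_T(u)|&\leq C\sqrt T\,R\,J(R),\\
\label{max0}
\Ex\,\1_{\mathbb A_T}\sup_{|u|\leq y}|M^\gamma_T(u)|&\leq C\sqrt{T\kappa(y)} .
\end{align}
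If the ratio $\rho^2/\kappa$ is bounded, then $J$ is bounded.
\end{lemma}
{\bf Proof.} The integral of $(D^\gamma_u)^2$ over a fixed bounded interval is
at most $C\kappa(u)$ for $|u|\leq2\ell$. Indeed, the set $|x|\leq2|u|$
contributes at most $C|u|^{2\gamma+1}$, and outside it
$|D^\gamma_u(x)|\leq C|u||x|^{\gamma-1}$. For $x\notin I$ and $|u|,|v|\leq\ell$
we have $|D^\gamma_u(x)-D^\gamma_v(x)|\leq C|u-v|(1+|x|^\gamma)$ and
$g(x-u)=g(x-v)=0$. Hence on $\mathbb A_T$
\begin{equation}
\label{incr}
\|D^\gamma_u-D^\gamma_v\|_T^2\leq CT\kappa(u-v),\qquad
\|D_u-D_v\|_T^2\leq CT\rho(u-v)^2 .
\end{equation}

For the lower bound recall that $S=S_\gamma$ on the negative half-line. If
$\gamma>0$, this gives
$$
\int_ID_u^2\,\dd x\geq\int_0^1\big[(z+|u|)^\gamma-z^\gamma\big]^2\dd z\geq c\,\kappa(u).
$$
If $\gamma=0$, then $|D_u|\geq1$ between $0$ and $u$, and again
$\int_ID_u^2\geq\kappa(u)$. As $g(\cdot-u)-g=D_u-D_u^\gamma$ is supported in
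$I$, we get $\rho(u)^2\leq C\int_ID_u^2$. This proves \eqref{br}.

By \eqref{incr} and the exponential inequality for continuous martingales, the
process $\1_{\mathbb A_T}M_T(u)$ has sub-Gaussian increments for the metric
$C\sqrt T\rho$. Comparing Lebesgue measures, we see that a $tR$-separated
subset of $\{\rho\leq R\}$ has at most $V(2R)/V(tR/2)$ points for $t\leq1$. So
\eqref{max} is Dudley's entropy bound (\cite{VW}, Corollary 2.2.8). If
$\rho^2/\kappa$ is bounded, then \eqref{kap} gives $V(tR/2)\geq c't^2V(2R)$ for
some $c'>0$, and $J$ is bounded. The same argument with $\sqrt\kappa$ in place
of $\rho$ proves \eqref{max0}.

The events on which $\sup_I\hat f_T+\int|x|^{2\gamma}\hat f_T\leq n$,
$n=1,2,\ldots$, exhaust the probability space. Dudley's theorem applied on each
of them shows that $M^\gamma_T$ has a continuous modification. By the
stochastic Fubini theorem,
\begin{equation}
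\label{fub}
M_T(u)-M_T^\gamma(u)=\int\tilde g(\lambda)\big(e^{-i\lambda u}-1\big)
\Big(\int_0^Te^{i\lambda X_t}\dd W_t\Big)\dd\lambda .
\end{equation}
The inner integral has mean modulus at most $\sqrt T$, so the right side is
almost surely continuous in $u$ by dominated convergence. The same is true of
$\|D_u\|_T$. \qed

\section{Rates of Convergence of the MLE}

\subsection{Upper Bounds}

\begin{theorem}
\label{Tup}
Let $\gamma\geq0$, $g\in{\cal G}$ and $\alpha\in\Theta$.
\begin{enumerate}
\item We have $T\kappa(\hat\alpha_T-\alpha)=o_P(\sqrt T)$.
\item If $g\in{\cal G}_s$ for some $s>0$, then
$T\kappa(\hat\alpha_T-\alpha)=O_P(\ln T)$. Moreover, there is a constant $C_g$
such that for all $z\geq1$
\begin{equation}
\label{avg}
\limsup_{\tau\to\infty}\frac1{\ln\tau}\int_2^\tau
\Pb_\alpha\big\{T\kappa(\hat\alpha_T-\alpha)>z^2\big\}\frac{\dd T}T\leq\frac{C_g}z .
\end{equation}
\item If $g\in{\cal G}_s$ with $s\geq H$, then
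$T\kappa(\hat\alpha_T-\alpha)=O_P(1)$.
\end{enumerate}
\end{theorem}
{\bf Proof.} In this proof the constants may depend on $g$. Since
$L_T(\hat\alpha_T)\geq0$, on $\mathbb A_T$ we have
\begin{equation}
\label{basic}
cT\kappa(\hat\alpha_T)\leq cT\rho(\hat\alpha_T)^2\leq M_T(\hat\alpha_T).
\end{equation}
By \eqref{max0} and \eqref{fub},
$$
\Ex\,\1_{\mathbb A_T}\sup_{|u|\leq y}\frac{|M_T(u)|}{\sqrt T}\leq
C\sqrt{\kappa(y)}+\int|\tilde g(\lambda)|\min(2,y|\lambda|)\,\dd\lambda .
$$
With $y=\ell$ this shows that $\hat\alpha_T$ is consistent. The right side
tends to zero with $y$, and the first assertion follows.

By \eqref{basic}, \eqref{max} and the Markov inequality,
$$
\Pb\big\{R/2<\rho(\hat\alpha_T)\leq R,\ \mathbb A_T\big\}\leq
\frac{CJ(R)}{R\sqrt T}.
$$
Put $R_1=2\max_{|u|\leq\ell}\rho(u)$ and integrate with respect to $\dd R/R$.
We obtain
\begin{equation}
\label{peel}
\Pb\big\{T\kappa(\hat\alpha_T)>z^2,\ \mathbb A_T\big\}\leq
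\frac C{\sqrt T}\int_{z/\sqrt T<R<R_1}\frac{J(R)}{R^2}\,\dd R .
\end{equation}
If $s\geq H$, then $\rho^2\leq C\kappa$ and $J$ is bounded. The right side of
\eqref{peel} is then at most $C/z$, which proves the third assertion.

For the second we may assume that $s\leq1/2$. Then $\rho(u)\leq C|u|^s$ for
$|u|\leq1$, so $V(R)\geq cR^{1/s}$ for $R\leq R_1$. Hence
$J(R)\leq C\sqrt{\ln T}$ in \eqref{peel}, and the right side is at most
$C\sqrt{\ln T}/z$. This gives the bound $O_P(\ln T)$.

Finally, integrate \eqref{peel} over $[2,\tau]$ with respect to $\dd T/T$. By
Fubini's theorem the result is at most $Cz^{-1}\int_{R_0}^{R_1}J(R)\,\dd R/R$,
where $R_0=z/\sqrt\tau$. As $V$ is nondecreasing,
$$
\int_{R_0}^{R_1}\ln\frac{V(2R)}{V(tR/2)}\,\frac{\dd R}R\leq
\ln\frac4t\;\ln\frac{V(2R_1)}{V(tR_0/2)}\leq C\ln\frac4t\;\ln\frac{4\tau}t .
$$
We use $(1+x)^{1/2}\leq1+x$ and integrate over $t\in(0,1)$. This gives
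$\int_{R_0}^{R_1}J(R)\,\dd R/R\leq C\ln\tau$, and \eqref{avg} follows. \qed

\subsection{A Signal with Three Harmonics}

Take integers $1=n_1<n_2<n_3$ and amplitudes $A_1,A_2,A_3>0$. For
$\xi\in\mathbb C^3$ define
$$
Z(h,\phi;\xi)=\sum_{l=1}^3\RE\Big[(A_l\xi_l+A_l^2)\,
e^{-i(n_lh+\phi\1_{\{l=3\}})}\Big].
$$
Let $\zeta$ be a random vector in $\mathbb C^3$ whose six real coordinates are
independent ${\cal N}(0,1)$. Up to an additive constant, $Z(h,\phi;\zeta)$ is
the log-likelihood of a periodic signal in white noise. Here $h$ is the shift
of the signal, $\phi$ is an additional phase of its third harmonic, and the
true values are $h=\phi=0$.

\begin{lemma}
\label{Lsig}
The numbers $n_l$ and $A_l$ can be chosen so that
$$
\mu=\Ex\max_hZ(h,\pi;\zeta)-\Ex\max_hZ(h,0;\zeta)>0 .
$$
\end{lemma}
{\bf Proof.} Let $K$ be a large integer and put
$$
n_2=m=K^2,\qquad n_3=n=2m-K,\qquad A_1=K,\qquad A_2=m^{-2}.
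$$
Denote by $Y(h)$ the sum of the first two terms of $Z(h,\phi;\zeta)$. We first
show that the law of the point of maximum of $Y$ has a negative $n$-th Fourier
coefficient.

The event $\Omega_0=\{|\zeta_1|\leq K/100,\ |\zeta_2|\leq K\}$ has probability
$1-O(e^{-cK^2})$. On $\Omega_0$ the function $Y(h)-K^2\cos h$ and its first two
derivatives are bounded by $K^2/50$. So $Y$ is strictly concave on $[-1,1]$ and
has a unique point of maximum $\hat h$ in $[-\pi,\pi]$, which lies in $(-1,1)$.
Thus on $\Omega_0$, for $|h|\leq1$, the inequality $\hat h\leq h$ is equivalent
to $Y'(h)\leq0$. The variable $Y'(h)$ is Gaussian with mean
$-K^2\sin h-K^{-6}\sin mh$ and variance $\sigma^2=K^2+K^{-4}$. Hence, uniformly
in $|h|\leq1$,
$$
\Pb\{\hat h\leq h,\ \Omega_0\}=\Psi(h)+O(e^{-cK^2}),\qquad
\Psi(h)=\Phi(a\sin h+\theta\sin mh).
$$
Here $a=K^2/\sigma\sim K$, $\theta=K^{-6}/\sigma\sim K^{-7}$, and $\Phi$ is the
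standard normal distribution function, with density $\varphi$.

Put $\Psi_0(h)=\Phi(a\sin h)$. Integration by parts gives
\begin{align*}
\Ex\,\1_{\Omega_0}\cos n\hat h&=\int_{-1}^1\Psi_0'(h)\cos nh\,\dd h\\
&\quad+n\int_{-1}^1(\Psi-\Psi_0)(h)\sin nh\,\dd h+O(e^{-cK^2}),
\end{align*}
and by Taylor's formula
$$
(\Psi-\Psi_0)(h)=\theta\,\varphi(a\sin h)\sin mh+
\frac{\theta^2}2\,\varphi'(a\sin h)\sin^2mh+O(\theta^3).
$$
The $j$-th derivatives of $\Psi_0'(h)$, $\varphi(a\sin h)$ and
$\varphi'(a\sin h)$ are $O(K^{j+1})$ on $[-1,1]$ and are exponentially small at
$\pm1$. By repeated integration by parts, the integrals of these functions
against $e^{i\lambda h}$ with $|\lambda|\geq K^2/2$ are smaller than any power
of $1/K$. This covers the frequencies $n$, $n\pm m$ and $n+2m$. In the identity
$$
\sin nh\,\sin^2mh=\frac12\sin nh-\frac14\sin(n+2m)h+\frac14\sin Kh
$$
only the last term is left. By dominated convergence,
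$$
K\int_{-1}^1\varphi'(a\sin h)\sin Kh\,\dd h\longrightarrow
\int_{-\infty}^\infty\varphi'(x)\sin x\,\dd x=-e^{-1/2}.
$$
Since $\theta=o(1/K)$, we obtain
$$
\Ex\,\1_{\Omega_0}\cos n\hat h=-\frac{n\theta^2}{8K}\big(e^{-1/2}+o(1)\big).
$$
We fix $K$ so large that
\begin{equation}
\label{neg}
\Ex\,\1_{\Omega_0}\cos n\hat h+\Pb(\Omega_0^c)<0 .
\end{equation}

Now let $A_3=t$. Replacing $\zeta_3$ by $-\zeta_3$, we see that the process
$Z(\cdot,\pi;\zeta)$ has the same law as
$h\mapsto Z(h,0;\zeta)-2t^2\cos nh$. Evaluate the latter at a point of maximum
$h_t\in[-\pi,\pi]$ of $Z(\cdot,0;\zeta)$. This gives
$\mu\geq-2t^2\,\Ex\cos nh_t$. On $\Omega_0$ we have $h_t\to\hat h$ as $t\to0$.
So \eqref{neg} implies that $\Ex\cos nh_t<0$ for small $t$. \qed

From now on $n_l$ and $A_l$ are fixed. The function $Z$ is Lipschitz in $h$ and
in $\phi$ with the constant $B(\xi)=\sum_ln_l(A_l|\xi_l|+A_l^2)$. Put
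$$
U(\xi)=\max_hZ(h,\pi;\xi)-\max_hZ(h,0;\xi)-\frac{14}QB(\xi),
$$
where $Q\geq4n_3$ is a fixed even integer so large that
$\Ex U(\zeta)\geq\mu/2$. The next lemma shows how one real variable plays the
role of $N$ free shifts and one common phase.

\begin{lemma}
\label{Ldig}
Let $\xi^1,\ldots,\xi^N\in\mathbb C^3$ and
${\cal Z}(v)=\sum_{j=1}^NZ(Q^jv,v;\xi^j)$. Then
$$
\max_{0\leq v\leq2\pi}{\cal Z}(v)-\max_{|v|\leq1/Q}{\cal Z}(v)\geq\sum_{j=1}^NU(\xi^j).
$$
\end{lemma}
{\bf Proof.} For $|v|\leq1/Q$ the $j$-th term of ${\cal Z}(v)$ is at most
$\max_hZ(h,0;\xi^j)+B(\xi^j)/Q$. Next, let $h_j\in[0,2\pi)$ maximize
$Z(\cdot,\pi;\xi^j)$, and put
$$
v=\pi+2\pi\sum_{j=1}^Nd_jQ^{-j-1},\qquad d_j=\Big\lfloor\frac{Qh_j}{2\pi}\Big\rfloor .
$$
Then $0\leq v-\pi<2\pi/Q$. Modulo $2\pi$, both $Q^jv$ and $h_j$ lie in the
interval $[2\pi d_j/Q,\,2\pi(d_j+1)/Q)$. So for this $v$ the $j$-th term is at
least $\max_hZ(h,\pi;\xi^j)-4\pi B(\xi^j)/Q$. It remains to note that
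$4\pi+1<14$. \qed

\subsection{Lower Bounds}

We now place $N$ copies of this signal in the trend. Given $T$, $N$ and
$q\geq1$, define
$$
w_T(x)=\sqrt{\frac2T}\,\sum_{j=1}^N\sum_{l=1}^3A_l\cos\lambda_{jl}x,\qquad
\lambda_{jl}=q\big(n_lQ^j+\1_{\{l=3\}}\big),
$$
and consider the event
$$
\mathbb B_T=\Big\{\max_{0\leq u\leq2\pi/q}L_T(u)>\max_{|u|\leq1/(Qq)}L_T(u)\Big\}.
$$

\begin{proposition}
\label{P1}
There is $c_0\in(0,1)$, depending only on $\gamma$ and $\ell$, with the
following property. Let $p$ and $\chi$ be real $C^\infty$ functions supported
in $(0,1)$, with $\|p\|_*\leq1/2$ and $\int\chi^2f_p=1$, where $f_p$ is the
invariant density for the trend $S_\gamma+p$. Let $N=N_T\to\infty$ and
$q=q_T\to\infty$ satisfy, as $T\to\infty$,
\begin{equation}
\label{cond}
N=o(\sqrt T),\qquad T/q^2=o(N),\qquad T\kappa(1/q)\leq c_0N .
\end{equation}
Then for $g=p+\chi w_T+r$ we have $\Pb(\mathbb B_T)\to1$, uniformly over
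$r\in{\cal G}$ with $\|r\|_*\leq T^{-1/2}$.
\end{proposition}
{\bf Proof.} It is enough to consider an arbitrary choice $r=r_T$. We write
$C'$ for constants that may depend on $p$ and $\chi$. Note that
$\|g-p\|_*\leq C'N/\sqrt T\to0$. So $g\in{\cal G}$ for large $T$, and
$f\to f_p$ uniformly. All the estimates below are uniform in $|u|\leq2\pi/q$.
Split $D_u=D_u^\circ+D_u^\gamma+D_u^*$, where
\begin{align*}
D^\circ_u(x)&=\chi(x)\big[w_T(x-u)-w_T(x)\big],\\
D^*_u(x)&=(p+r)(x-u)-(p+r)(x)+\big[\chi(x-u)-\chi(x)\big]w_T(x-u).
\end{align*}

{\it Step 1: the harmonics are almost orthogonal along the path.} Put
$$
\nu(\lambda)=\frac1T\int_0^T\chi(X_t)^2e^{i\lambda X_t}\,\dd t .
$$
By \eqref{var}, $\nu(0)=\int\chi^2\hat f_T\to1$ in probability. For
$\lambda\neq0$ the function
$G(x)=2\int_{-\infty}^x\chi(y)^2e^{i\lambda y}\dd y$ is bounded by
$C'/|\lambda|$, and It\^o's formula gives
$$
T\nu(\lambda)=\int_{X_0}^{X_T}G(x)\,\dd x-\int_0^TG(X_t)\big[S(X_t)\,\dd t+\dd W_t\big].
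$$
Hence $\Ex|\nu(\lambda)|\leq C'/|\lambda|$. Let $\Lambda$ be the set of the
$6N$ numbers $\pm\lambda_{jl}$. Two of its elements differ by at least
$qQ^j/2$, where $j$ is the larger of their first indices. Therefore
\begin{equation}
\label{orth}
\sum_{\lambda,\lambda'\in\Lambda,\ \lambda\neq\lambda'}\Ex|\nu(\lambda-\lambda')|
\leq\frac{C'}q\sum_{j\geq1}jQ^{-j}\longrightarrow0 .
\end{equation}

{\it Step 2: the main part of the likelihood.} Define $\xi^j\in\mathbb C^3$ by
$$
\xi^j_l=\sqrt{\frac2T}\int_0^T\chi(X_t)\,e^{i\lambda_{jl}X_t}\,\dd W_t .
$$
Then
$$
\int_0^TD^\circ_u(X_t)\,\dd W_t=\sum_{j,l}A_l\,\RE\big[\xi^j_l(e^{-i\lambda_{jl}u}-1)\big].
$$
Expanding the square and using \eqref{orth}, we find
\begin{equation}
\label{norm}
\frac12\|D^\circ_u\|_T^2=\nu(0)\sum_{j,l}A_l^2(1-\cos\lambda_{jl}u)+o_P(1).
\end{equation}
So, in the notation of Lemma \ref{Ldig},
\begin{equation}
\label{mainp}
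\int_0^TD^\circ_u(X_t)\,\dd W_t-\frac12\|D^\circ_u\|_T^2={\cal Z}(qu)-{\cal Z}(0)+o_P(N).
\end{equation}

{\it Step 3: a law of large numbers.} Take any indices $j\neq j'$, which may
depend on $T$. The twelve real coordinates of $(\xi^j,\xi^{j'})$ are stochastic
integrals. By Step 1, their matrix of quadratic covariations converges in
probability to the identity. The central limit theorem for stochastic integrals
(\cite{Kut04}, Chapter 1) shows that $(\xi^j,\xi^{j'})$ converges in law to a
pair of independent copies of $\zeta$. The quadratic variations are at most
$2\sup\chi^2$, so all moments are bounded. As $U$ is Lipschitz,
$$
\max_{j\neq j'}\Big|\Ex\big(U(\xi^j)-\Ex U(\zeta)\big)\big(U(\xi^{j'})-\Ex U(\zeta)\big)\Big|
\longrightarrow0 .
$$
By the Chebyshev inequality,
\begin{equation}
\label{lln}
\sum_{j=1}^NU(\xi^j)=N\,\Ex U(\zeta)+o_P(N)\geq\frac\mu2N+o_P(N).
\end{equation}

{\it Step 4: the remaining terms.} The functions $\lambda\tilde p(\lambda)$ and
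$\lambda\tilde\chi(\lambda)$ are integrable. Hence, by \eqref{cond}, the
Fourier transform of $D_u^*$ satisfies
$$
\sqrt T\int\sup_u|\tilde D^*_u(\lambda)|\,\dd\lambda\leq
\frac{C'\sqrt T}q\Big(1+\frac N{\sqrt T}\Big)+2=o(\sqrt N).
$$
It follows that $\|D_u^*\|_T=o(\sqrt N)$ and, as in \eqref{fub}, that
$\int_0^TD^*_u(X_t)\,\dd W_t=o_P(\sqrt N)$. By Lemma \ref{Llik}, \eqref{kap}
and \eqref{cond}, we have $M^\gamma_T(u)=O_P(\sqrt N)$, and
$\|D^\gamma_u\|_T^2\leq Cc_0N$ on $\mathbb A_T$. By \eqref{norm},
$\|D^\circ_u\|_T^2\leq CN+o_P(N)$. These two constants $C$ do not depend on $p$
or $\chi$. We bound the cross terms by the Cauchy-Schwarz inequality and obtain
from \eqref{mainp}
$$
\big|L_T(u)-{\cal Z}(qu)+{\cal Z}(0)\big|\leq C_1\sqrt{c_0}\,N+o_P(N),
$$
where $C_1$ depends only on $\gamma$ and $\ell$.

Choose $c_0$ so that $2C_1\sqrt{c_0}\leq\mu/4$. By Lemma \ref{Ldig} and
\eqref{lln}, the first maximum in $\mathbb B_T$ exceeds the second by at least
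$\mu N/4+o_P(N)$. \qed

We can now prove that Theorem \ref{Tup} is sharp.

\begin{theorem}
\label{Tlow}
In each of the three cases below there are a flat function $g\in{\cal G}$ and a
sequence $T_k\to\infty$ such that for all $\alpha\in\Theta$
$$
\Pb_\alpha\big\{T_k\,\kappa(\hat\alpha_{T_k}-\alpha)>b(T_k)\big\}\longrightarrow1 .
$$
\begin{enumerate}
\item Let $\gamma\geq0$. Then $b$ can be any given function with
$b(T)=o(\sqrt T)$.
\item Let $\gamma\geq0$ and $0<s<H$. Then $g$ can be taken in ${\cal G}_s$. If
$\gamma>1/2$, then $b$ can be any given function with $b(T)=o(\ln T)$. If
$\gamma\leq1/2$, we can take
$$
b(T)=c_1\Big(\frac1s-\frac1H\Big)\ln T,
$$
where $c_1>0$ depends only on $\gamma$ and $\ell$.
\item Let $\gamma>1/2$, and let $\omega$ be a positive nondecreasing function
on $(0,\infty)$ with $\omega(y)/y\to\infty$ as $y\to0$. Then we can have
$|g(x+y)-g(x)|\leq\omega(y)$ for all $x$ and $y>0$, with some function
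$b(T)\to\infty$.
\end{enumerate}
\end{theorem}
{\bf Proof.} Increasing $b$ if necessary, we assume that $b(T)\to\infty$. In
all cases $q=q_T$ is defined by
\begin{equation}
\label{q}
T\kappa(1/q)=Q^2b(T).
\end{equation}
Then $q\to\infty$ and $q\leq T^{1/(2H)+o(1)}$. For a fixed smooth $\chi$ with
compact support,
\begin{equation}
\label{mod}
|(\chi w_T)(x+y)-(\chi w_T)(x)|\leq\frac{C_\chi}{\sqrt T}\min\big(N,\,qQ^Ny\big),\qquad y>0 .
\end{equation}
In each case we choose $N=N_T$ and a seminorm $[\,\cdot\,]$ so that
\eqref{cond} holds and $[\chi w_T]\to0$ for every such $\chi$.

In the first case take $N=\lceil(b(T)\sqrt T)^{1/2}\rceil$ and the zero
seminorm. Then \eqref{cond} holds because $T/q^2\leq T\kappa(1/q)=o(N)$.

In the second case take the H\"older seminorm of order $s$ and
$$
N=\Big\lfloor\Big(\frac1s-\frac1H\Big)\frac{\ln T}{4\ln Q}\Big\rfloor,\qquad
c_1=\frac{c_0}{8Q^2\ln Q}.
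$$
If $\gamma>1/2$, then $T/q^2=T\kappa(1/q)=o(N)$. If $\gamma\leq1/2$, then
$T\kappa(1/q)\leq c_0N$ for large $T$, and $q^{-2}=o(\kappa(1/q))$. So
\eqref{cond} holds. By \eqref{mod},
$$
[\chi w_T]\leq C_\chi T^{-1/2}N(qQ^N)^s\leq T^{-(1-s/H)/4+o(1)}\longrightarrow0 .
$$

In the third case take $[h]=\sup_{x,\,y>0}|h(x+y)-h(x)|/\omega(y)$. The
assumptions on $\omega$ imply that
$e_T=\sup_{y>0}\min(T^{-1/2},y)/\omega(y)\to0$. Let $N\to\infty$ so slowly that
$N=o(\sqrt T)$ and $Q^Ne_T\to0$, and put $b(T)=\sqrt N$. Then \eqref{cond}
holds and $q\leq\sqrt T$. So \eqref{mod} gives
$[\chi w_T]\leq C_\chi Q^Ne_T\to0$.

We now construct $g=\sum_{k\geq1}g_k$ by induction, starting from $T_0=2$.
Suppose that $g_i$ and $T_i$ are chosen for $i<k$, and put $p=\sum_{i<k}g_i$.
Take a smooth function $\chi_k$ supported in $(2^{-k},2^{-k+1})$ with
$\int\chi_k^2f_p=1$. Put $g_k=\chi_kw_{T_k}$, where $T_k>T_{k-1}+1$ is so large
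that
\begin{equation}
\label{ind}
\|g_k\|_*\leq2^{-k}\min\big(T_{k-1}^{-1/2},\,e^{-2^k}\big),\qquad [g_k]\leq2^{-k},
\end{equation}
and that $\Pb(\mathbb B_{T_k})\geq1-1/k$ for all perturbations $p+g_k+r$ with
$r\in{\cal G}$ and $\|r\|_*\leq T_k^{-1/2}$. This is possible by Proposition
\ref{P1}, since \eqref{ind} keeps $\|p\|_*\leq1/2$.

By \eqref{ind}, $g$ belongs to ${\cal G}$ and $[g]\leq1$. The supports of the
$g_k$ are disjoint and accumulate only at the origin, so \eqref{ind} also shows
that $g$ is flat. The tail $r=\sum_{i>k}g_i$ satisfies
$\|r\|_*\leq T_k^{-1/2}$. Hence $\Pb(\mathbb B_{T_k})\geq1-1/k$ for this $g$.

The construction does not depend on the position of the true value in $\Theta$.
For large $k$ the translated interval $\Theta$ contains $[0,2\pi/q]$, and then
$\mathbb B_{T_k}$ implies $|\hat\alpha_{T_k}-\alpha|>1/(Qq)$. By \eqref{kap}
and \eqref{q}, this gives $T_k\kappa(\hat\alpha_{T_k}-\alpha)>b(T_k)$. \qed

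\section{Asymptotically Parameter Free Tests}

\subsection{Case $\gamma>\frac12$.}

This case contains the Ornstein-Uhlenbeck process. Here
$T\kappa(\hat\alpha_T-\alpha)=T(\hat\alpha_T-\alpha)^2$.

\begin{theorem}
\label{T3}
Let $\gamma>1/2$. The following statements hold for $\Delta_T$ and for
$\delta_T$ under ${\cal H}_0$.
\begin{enumerate}
\item The statistic is $O_P(1)$ for $g\in{\cal G}_1$, it is $O_P(\ln T)$ for
$g\in{\cal G}_s$ with $0<s<1$, and it is $o_P(\sqrt T)$ for $g\in{\cal G}$.
\item Let $0<s<1$. For every $b(T)=o(\ln T)$ there is a flat $g\in{\cal G}_s$,
and for every $b(T)=o(\sqrt T)$ there is a flat $g\in{\cal G}$, for which the
statistic exceeds $b(T_k)$ with probability tending to one along some sequence
$T_k\to\infty$.
\item For every $\omega$ as in Theorem \ref{Tlow} there are a flat
$g\in{\cal G}$ with modulus of continuity at most $\omega$ and a sequence
$T_k\to\infty$ such that, for all thresholds and all $\alpha\in\Theta$,
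$$
\Ex_\alpha\hat\psi_{T_k}\longrightarrow1,\qquad\Ex_\alpha\tilde\psi_{T_k}\longrightarrow1 .
$$
\end{enumerate}
\end{theorem}
{\bf Proof.} The first statement follows from Theorem \ref{Tup} and Lemma
\ref{Lstat}. For the second, apply Theorem \ref{Tlow} to an admissible function
$b_*\to\infty$ with $b=o(b_*)$, and use the lower bound of Lemma \ref{Lstat}.
In the same way, the third case of Theorem \ref{Tlow} makes both statistics
tend to infinity in probability along $T_k$. \qed

For example, $\omega(y)=y\ln(e+1/y)$ gives a perturbation that is H\"older of
every order less than one.

\subsection{Case $0\leq\gamma<\frac12$.}

Here the cusp makes the MLE faster by a power of $T$. A logarithmic loss cannot
cancel this gain, but a polynomial loss can.

\begin{theorem}
\label{T4}
Both tests are valid, with the same limit laws as for known $\alpha$, if
$\gamma=0$ and $g\in{\cal G}$, or if $\gamma<1/2$ and $g\in{\cal G}_s$ for some
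$s>0$. If $0<\gamma<1/2$, there is a flat $g\in{\cal G}$ for which both
statistics tend to infinity in probability along a sequence $T_k\to\infty$, so
neither test is valid.
\end{theorem}
{\bf Proof.} Theorem \ref{Tup} gives $\hat\alpha_T-\alpha=o_P(T^{-1/2})$ for
$\gamma=0$. For H\"older $g$ it gives
$$
\hat\alpha_T-\alpha=O_P\Big((\ln T/T)^{\frac1{2\gamma+1}}\Big)=o_P(T^{-1/2}).
$$
In both cases Lemma \ref{Lstat} applies. For the last statement take
$b(T)=T^{(1-\gamma)/2}$ in the first case of Theorem \ref{Tlow}. With
probability tending to one,
$$
\sqrt{T_k}\,|\hat\alpha_{T_k}-\alpha|>T_k^{\frac\gamma{4\gamma+2}},
$$
and we use the lower bound of Lemma \ref{Lstat}. \qed

\subsection{Case $\gamma=\frac12$.}

At this exponent the cusp gains a factor $\sqrt{\ln T}$, and a H\"older
perturbation can take away exactly the same factor.

\begin{theorem}
\label{T5}
Let $\gamma=1/2$. If $g\in{\cal G}_1$, both tests are valid, with the same
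limit laws as for known $\alpha$. If $g\in{\cal G}_s$ for some $s>0$, both
statistics are bounded in probability. However, for every
$\varepsilon\in(0,1)$ there are $s>0$ and a flat $g\in{\cal G}_s$ for which
neither test is valid.
\end{theorem}
{\bf Proof.} For fixed $y>0$ we have
\begin{equation}
\label{half}
T\kappa(y/\sqrt T)\sim\frac{y^2}2\ln T .
\end{equation}
So Theorem \ref{Tup} shows that $\sqrt T(\hat\alpha_T-\alpha)$ is $o_P(1)$ for
$g\in{\cal G}_1$ and $O_P(1)$ for $g\in{\cal G}_s$. The first two statements
follow from Lemma \ref{Lstat}.

Let $s<1$, and let $g$ and $T_k$ be given by the second case of Theorem
\ref{Tlow}. Suppose that $\hat\psi_T\in{\cal K}_\varepsilon$ with the threshold
$c_\varepsilon$. By \eqref{avg} and \eqref{half},
$$
\liminf_{T\to\infty}\Pb\{\sqrt T|\hat\alpha_T|>1\}\leq C_g/z
$$
for all $z\geq1$, so this lower limit is zero. Along a sequence on which it is
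attained, Lemma \ref{Lstat} gives
$$
\Pb\{\Delta_T>c_\varepsilon\}\leq\Pb\{(C+\eta_T)^2>c_\varepsilon\}+o(1).
$$
By the Markov inequality, $c_\varepsilon\leq C_2/\varepsilon$, where $C_2$ does
not depend on $g$ or $s$.

Now put $y_s^2=c_1(1/s-1)$. By Theorem \ref{Tlow} and \eqref{half}, we have
$\sqrt{T_k}|\hat\alpha_{T_k}|>y_s$ with probability tending to one. So Lemma
\ref{Lstat} gives
$$
\Pb\{\Delta_{T_k}\leq c_\varepsilon\}\leq
\Pb\Big\{\eta_{T_k}\geq c\,y_s-\sqrt{C_2/\varepsilon}\Big\}+o(1).
$$
We have $y_s\to\infty$ as $s\to0$, and $\Ex\eta_T^2\leq C$ uniformly in $g$.
Hence for small $s$ the upper limit of the right side is less than
$1-\varepsilon$. This contradicts $\hat\psi_T\in{\cal K}_\varepsilon$. The same
argument, with the same $g$, applies to $\tilde\psi_T$. \qed

For $g=0$ the first statement confirms the limit expected in \cite{Kut14},
Section 3.3, in the case where only the shift is unknown.

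\subsection{Discussion}

The breakdown is caused by the estimator, not by a lack of information. For
every $g\in{\cal G}$ the estimator
$$
\bar\alpha_T=\frac1T\int_0^TX_t\,\dd t-\int xf(x)\,\dd x
$$
is $\sqrt T$-consistent. This follows from the analogue of \eqref{rep}, whose
kernel is now bounded by $C(1+|y|)$. The proof of Lemma \ref{Lstat} applies to
any estimator with values in $[a_1,a_2]$. So both statistics stay bounded in
probability if the MLE is replaced by the projection of $\bar\alpha_T$ on this
interval. In particular, for every $\gamma>0$ there is a flat perturbation for
which, along a sequence of observation times, this estimator beats the MLE by a
power of $T$.

By \eqref{avg}, for H\"older $g$ the variable $T\kappa(\hat\alpha_T-\alpha)$
cannot tend to infinity in probability through all values of $T$. Sequences of
observation times are therefore unavoidable in the second case of Theorem
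\ref{Tlow}. We have not proved the same for the whole class ${\cal G}$. We have
also kept the factor in front of the trend known. The perturbation destroys the
homogeneity of $S_\gamma$, which is what removes this second parameter in
\cite{Kut14}.

\end{document}
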